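# Graph Sparsification for Epidemics and Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense contact networks are often sparsified before epidemics are simulated on them. The guarantees behind this practice concern cuts and Laplacians, and it has been open whether every graph has a sparsifier that preserves the stochastic SIR epidemic itself. We prove that it does. We observe that an epidemic on a sparsifier is driven by a bootstrap resample of its edges, which makes fidelity a form of bootstrap consistency. For any graph on $n$ vertices, we construct in nearly linear time a reweighted subgraph with $\tilde O(n/\varepsilon^2)$ edges. With probability $1-\delta$, it preserves any given monotone outcome up to an additive error $\varepsilon$ and a relative change $\varepsilon^2$ in the transmission rate. For bond percolation, we remove both the monotonicity and the change of rate, and show that the optimal number of edges has order $n\min\{n,\varepsilon^{-2}\log(1/\delta)\}$. By contrast, effective-resistance sampling can require $\Omega(n^2/\log^4n)$ samples.

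## 1 INTRODUCTION

The cost of simulating an epidemic on a network grows with the number of edges, and networks built from mobility data can have tens of millions of them. A natural remedy is *graph sparsification*, in which a small random set of edges is retained and reweighted (Benczúr and Karger, 1996; Spielman and Srivastava, 2011). This remedy has been proposed for susceptible–infected–recovered (SIR) epidemics (Mercier, 2021; Mercier et al., 2022), and also for reliability queries on graphs whose edges fail at random (Parchas et al., 2018).

The standard theory does not justify these uses. It controls quantities that are linear in the edge weights, whereas an epidemic is nonlinear and random. Mercier et al. (2022) asked whether effective resistance is a good measure of an edge's importance to an epidemic, and expressed the hope that epidemics on a sampled graph concentrate around those on the original. Their evidence was experimental, which leaves two mathematical questions. Does every graph have a sparsifier of nearly linear size that preserves infection probabilities and arrival times? If so, does effective-resistance sampling find one?

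We answer both questions. The first is related to an idea that Wang and Lopes (2025) developed for error estimation: conditionally on a sparsifier, resampling its edges imitates sampling from the original graph. The link to our problem is that an epidemic is itself a way of sampling edges. Running it on a sparsifier therefore amounts to running a bootstrap, and the task is to build a sparsifier for which this bootstrap is consistent.

The paper makes three contributions. **(1)** We construct sparsifiers of nearly linear size for the SIR epidemic on every weighted undirected graph. The construction does not depend on the seeds or on the disease parameters. **(2)** For bond percolation, we determine the optimal sparsifier size up to a constant factor, using a nested resampling algorithm and a matching lower bound. **(3)** We show that effective-resistance sampling can suppress a large outbreak even when the number of samples is nearly quadratic.

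**Preliminaries.** Let $G=(V,E,w)$ be a connected undirected graph with $n\ge2$ vertices, $m$ edges, and positive weights. In the SIR epidemic with transmission rate $\beta>0$, a set $S$ of seeds is infected at time 0. A vertex $u$ stays infectious for a period $R_u\in[0,\infty]$, during which it transmits along each incident edge $e$ at rate $\beta w(e)$. No vertex is infected twice. The periods are i.i.d., and we call their law *admissible* if

$$\mathbf P(R_u>jt)\le \mathbf P(R_u>t)^j\qquad\text{for all }t>0\text{ and }j=1,2,\dots \tag{1}$$

Examples are exponential periods (Markov SIR), constant periods, gamma periods of shape at least 1, and infinite periods (first-passage percolation).

We use the usual shortest-path representation. Given *clocks* $x\in(0,\infty]^E$, call a path *usable* if $x_{\{u,v\}}\le R_u$ at each of its steps $u\to v$. Let $D_{uv}(x,R)$ be the smallest sum of clocks along a usable path from $u$ to $v$, or $\infty$ if there is none. Let $X_e$ be independent exponential variables with rates $w(e)$, independent of $R$, and put $D=D(X/\beta,R)$. Then $v$ is infected at time $\min_{u\in S}D_{uv}$. One clock per edge is enough, because only the endpoint infected first can transmit along it.

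**Outcome functionals.** An *outcome* is a measurable function $\psi(D,R)\in[0,1]$. It is *monotone* if it is nonincreasing in every entry of $D$. For any seed set, examples include the indicator that a given vertex is infected by time $t$, the fraction infected by time $t$, and the indicator that the final outbreak exceeds a given size. For a fixed outcome and law of the periods, write

$$F(G,\beta)=\mathbf E\,\psi\big(D(X/\beta,R),R\big).$$

**Problem setting.** We seek a random reweighted subgraph $\hat G$ for which $F(\hat G,\beta)$ is close to $F(G,\beta)$. Here $F(\hat G,\beta)$ averages over the epidemic only, with $\hat G$ held fixed. This matches practice, where one sparsifier is reused for many simulations and its errors do not average out.

**Percolation.** In bond percolation, each edge is open independently with probability $r_e$, and $\Pi$ denotes the partition of $V$ into open components. For an arbitrary function $\psi(\Pi)\in[0,1]$, write $F(r)=\mathbf E\,\psi(\Pi)$. This covers two-terminal and all-terminal reliability, component sizes, and influence in undirected independent cascades. The goal is a sparse vector $\hat r$ with $F(\hat r)$ close to $F(r)$.

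**Related work and novelty.** The closest work on epidemics is that of Mercier (2021) and Mercier et al. (2022). More recently, Fitz-Gibbon et al. (2026) have argued that uniform spectral guarantees can be poorly matched to network dynamics. For percolation, Parchas et al. (2018) introduced the sparsification problem, proposed methods that fit expected degrees or cut sizes, and evaluated them experimentally. For neither problem do we know of an earlier worst-case guarantee with $o(n^2)$ edges.

Several rigorous results have different aims. Cen et al. (2024) use cut sparsification inside an estimator of one quantity, the probability of disconnection. Feng, Fu and Guo (2026) and Feng, Guo and Zhang (2026) contract well-connected vertex sets. This lowers the total edge probability, but does not thin a dense graph of weak edges. Goemans and Vondrák (2006) cover the minimum spanning tree of a random subgraph without reweighting, by an edge set that grows as the edge probability falls.

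Wang and Lopes (2025) prove bootstrap consistency for cut values and the Frobenius error by means of central limit theorems. Epidemic outcomes need not be approximately Gaussian, so we rely on other tools. Our edge scores adapt the robust connectivities of Kapralov and Panigrahy (2012), combined with the vertex sampling of Dinitz and Krauthgamer (2011) and the girth argument of Althöfer et al. (1993). Lemma B.5 uses the averaging device of Hoeffding (1963); related inequalities appear in Babichenko et al. (2014) and Gavinsky et al. (2015). Lemma C.1 is a version of the revealment inequalities of O'Donnell and Servedio (2007) and Schramm and Steif (2010). Rounding by a martingale is also a familiar technique (e.g., Chekuri et al., 2010).

**Notation and terminology.** Inequalities between vectors or delay matrices are entrywise. Logarithms are natural unless a base is shown, and $\tilde O$ hides powers of $\log(n/(\varepsilon\delta))$. A distance estimate has *stretch* $a$ if it lies between the true distance and $a$ times that distance.

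## 2 METHODS

Section 2.1 gives a one-shot sampling scheme for epidemics, and Section 2.2 gives an iterated scheme for percolation. Their costs are discussed in Section 2.3.

### 2.1 Epidemics

Imagine drawing edges of $G$ in continuous time, with $e$ appearing at rate $w(e)$. The clock $X_e$ is the time at which $e$ first appears. On $\hat G$, the clocks come in the same way from edges resampled from $\hat G$ in proportion to their weights. If $\hat G$ was itself obtained by edge-weight sampling, these are exactly the bootstrap draws of Wang and Lopes (2025).

To make the bootstrap consistent for general outcomes, we arrange for the relevant part of the resample to be small. Take $\beta=1$, and suppose that each edge has a *horizon* $\tau(e)$ after which its clock no longer matters. Retain $e$ with probability $p(e)=\min\{1,Kw(e)\tau(e)\}$, and give it weight $w(e)/p(e)$. If $p(e)<1$, the reweighted clock rings before the horizon with probability less than $1/K$. A single epidemic then consults only a $1/K$ fraction of the random choices that built $\hat G$, and the sparsifier behaves like an average of $K$ independent experiments.

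It remains to find short horizons. A clock stops mattering once the infection has reached the other endpoint by a detour, or once the infected endpoint has recovered. Algorithm 1 uses simulation to find the time scale at which short detours appear. It restricts the detours to a small random vertex set, so that early recoveries cannot block all of them.

---

**Algorithm 1** (Sparsifier for epidemics)

**Input:** The graph $G$, numbers $\varepsilon,\delta\in(0,1)$, and a routine that estimates distances with stretch $a\ge1$.

Set $k=\lceil\log_2(16n^2/(\varepsilon\delta))\rceil$, $K=\lceil2\varepsilon^{-2}\log(4/\delta)\rceil$, $\rho=1/(2k)$, and $B=2400k^3$.

For each edge, let $\mathcal S_e=\{2^j: j\in\mathbb Z,\ \frac1{2n}<2^jw(e)<4\}$.

**for** $s\in\bigcup_e\mathcal S_e$ **and** $b=1,\dots,B$ **independently do:**

- Draw clocks $X$, and a set $U$ containing each vertex independently with probability $\rho$.
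- Form the unweighted graph on $U$ consisting of the edges $e\subset U$ with $X_e\le s$.
- Record a *success at scale $s$* for each edge of $G$ whose endpoints lie in $U$ and have estimated distance at most $ak$ in this graph.

**end for**

Let $s(e)$ be the smallest scale in $\mathcal S_e$ at which $e$ has at least $\frac34\rho^2B$ successes, or $\max\mathcal S_e$ if there is none. Set $\tau(e)=2ak\,s(e)$ and $p(e)=\min\{1,Kw(e)\tau(e)\}$.

**Output:** The graph $\hat G$ that retains each $e$ independently with probability $p(e)$, with weight $w(e)/p(e)$.

---

### 2.2 Percolation

To reach the optimal size for percolation, we sparsify gradually. As in the double bootstrap used by Wang and Lopes (2025), an inner level of sampling from the current graph calibrates an outer level. Here the inner samples identify edges that are too important to disturb. The outer level perturbs one of the other edges without changing its mean.

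Fix an ordering of $E$. The *greedy forest* of a percolation sample consists of the open edges whose endpoints are not joined by earlier open edges.

---

**Algorithm 2** (Sparsifier for percolation)

**Input:** Probabilities $r\in[0,1]^E$ and an integer budget $N\ge3n$.

**while** $J=\{e:0<r_e<1\}$ has more than $N-n$ elements **do:**

- Draw $B=\lfloor|J|/(2n)\rfloor$ independent percolation samples from the current $r$, and compute their greedy forests.
- Choose $e\in J$ uniformly at random.
- If $e$ is in none of the forests, replace $r_e$ by $r_e\pm\min\{r_e,1-r_e\}$, with a uniformly random sign.

**end while**

Among the edges with $r_e=1$, keep a spanning forest and set the remaining probabilities to 0.

**Output:** The resulting vector $\hat r$.

---

### 2.3 Computational efficiency

We count arithmetic operations and random draws at unit cost. Let $W$ be the ratio of the largest weight to the smallest. Algorithm 1 performs $O(k^3\log(nW))$ trials, all of which can run in parallel. With the distance oracle of Lemma F.1, we have $a\le2\lceil\log_2n\rceil$, and the total expected time is $O(mk^3\log n\log(nW))$. Breadth-first search gives $a=1$ at a cost of $O(mn)$ per trial.

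Each iteration of Algorithm 2 shrinks $J$ with probability at least $1/4$, because the forests cover at most half of $J$. Its expected running time is therefore $O(m^3\log(n)/n)$, which is polynomial but not nearly linear.

## 3 THEORETICAL RESULTS

We state one guarantee for each algorithm, followed by a lower bound that applies to both problems. The proofs are in Appendices B–D.

**Setting for theoretical results.** The results in this section are non-asymptotic, and all implied constants are universal. The upper bounds place no conditions on degrees, weights, or expansion.

**Epidemics.** The first result shows that nearly linear size is always enough.

**Theorem 1.** *The output $\hat G$ of Algorithm 1 has at most*

$$99\,ak^2Kn=O\Big(\frac{a\,n}{\varepsilon^2}\,\log^2\!\Big(\frac{n}{\varepsilon\delta}\Big)\log\frac2\delta\Big)$$

*edges in expectation. For every $\beta>0$, every admissible law of the periods, and every monotone outcome, it holds with probability at least $1-\delta$ that*

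$$F\big(G,(1-\varepsilon^2)\beta\big)-\varepsilon\ \le\ F(\hat G,\beta)\ \le\ F(G,\beta)+\varepsilon. \tag{2}$$

**Remarks.** Algorithm 1 does not use $\beta$, the periods, or the outcome. Hence one sparsifier serves any list of $Q$ scenarios, after replacing $\delta$ by $\delta/Q$. Corollary 1 below applies this to infection probabilities and arrival-time distributions, the quantities examined by Mercier et al. (2022).

Some condition such as (1) is necessary. On the complete graph, seed half of the vertices, and let $R_u=\infty$ with probability $1/n$ and $R_u=0$ otherwise. With probability bounded away from zero, everyone is infected. On any graph with $N$ edges, however, the expected number of new infections is at most $2N/n$, so $N=\Omega(n^2)$ is required.

**Corollary 1.** *Fix $\beta>0$, an admissible law, and $\varepsilon\in(0,1)$. Every $G$ has a reweighted subgraph $\hat G$ with $O(n\varepsilon^{-2}\log^3(n/\varepsilon))$ edges such that, for all $u,v\in V$ and $t\ge0$,*

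$$\mathbf P_{G,(1-\varepsilon^2)\beta}(D_{uv}\le t)-2\varepsilon\ \le\ \mathbf P_{\hat G,\beta}(D_{uv}\le t)\ \le\ \mathbf P_{G,\beta}(D_{uv}\le t)+2\varepsilon .$$

**Percolation.** The second result needs no monotonicity and no change of parameter.

**Theorem 2.** *The output $\hat r$ of Algorithm 2 has fewer than $N$ nonzero entries. For every function $\psi(\Pi)\in[0,1]$, we have $\mathbf E F(\hat r)=F(r)$, and for every $\varepsilon\in(0,1)$,*

$$\mathbf P\big(|F(\hat r)-F(r)|\ge\varepsilon\big)\le2\exp\Big(-\frac{\varepsilon^2N}{72n}\Big).$$

**Remarks.** Accuracy $\varepsilon$ and confidence $1-\delta$ are thus attained with $O(n\varepsilon^{-2}\log(2/\delta))$ edges. By a union bound, $O(n\varepsilon^{-2}\log n)$ edges preserve all two-terminal reliabilities at once, to within $\varepsilon$.

**Optimality.** The next bound holds for every method of choosing and reweighting edges.

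**Theorem 3.** *Let $n\ge20$ and $\varepsilon,\delta\in(0,1/256]$, and let $G$ be the complete graph with unit weights. Suppose that a random sparsifier with $N$ edges in expectation satisfies either of the following.*

*(i) For $r_e\equiv1-\exp(-1/n)$ and every $\psi(\Pi)\in[0,1]$, we have $|F(\hat r)-F(r)|\le\varepsilon$ with probability at least $1-\delta$.*

*(ii) For $\beta=1/n$, periods equal to 1, and every monotone outcome, (2) holds with probability at least $1-\delta$.*

*Then $N\ge c\,n\min\{n,\varepsilon^{-2}\log(1/\delta)\}$, where $c>0$ is a universal constant.*

**Remarks.** Theorem 2 is therefore optimal up to a constant. Theorem 1 with $a=1$ is optimal up to a factor $O(\log^2(n/(\varepsilon\delta)))$. Letting $\delta\to0$ shows that no fixed graph with $o(n^2)$ edges is accurate for all outcomes simultaneously, which is why the guarantees are stated for each outcome separately.

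## 4 COMPARISON WITH STANDARD SAMPLING SCHEMES

This section shows that the usual sampling probabilities cannot replace those of Algorithm 1. The comparison is analytical, and we report no numerical experiments.

**Graph.** For large $n$, put $\ell=\lceil\log^2n\rceil$ and $h=\lfloor n/(2\ell)\rfloor$. Join two vertices $y$ and $z$ by one edge, and also by $h$ internally disjoint paths of $\ell$ edges each. Let $z$ and all remaining vertices form a clique, which has at least $n/2$ vertices. Call this graph $G_n$, with all weights equal to 1. The seed is $y$, the periods are exponential with mean 1, and the outcome is the fraction of vertices ever infected.

**Sampling schemes.** Draw $N$ edges i.i.d. from a distribution $q$, with each draw of $e$ contributing weight $w(e)/(Nq(e))$. Edge-weight sampling takes $q(e)\propto w(e)$. Effective-resistance sampling takes $q(e)\propto w(e)R_{\rm eff}(e)$, where $R_{\rm eff}(e)$ is the effective resistance between the endpoints of $e$.

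**Theorem 4.** *Under either scheme, if $N=o(n^2/\log^4n)$, then for every fixed $\beta>0$,*

$$F(G_n,\beta)\ge\frac12\Big(\frac{\beta}{1+\beta}\Big)^2\qquad\text{and}\qquad \mathbf E F(\hat G_n,\beta)\to0\quad\text{as }n\to\infty.$$

**Discussion.** The conductance of a path decays as $1/\ell$, but its chance of carrying an infection decays exponentially in $\ell$. The edge $\{y,z\}$ is thus electrically redundant, although it is essentially the only route by which the infection reaches the clique. Deleting it changes every Laplacian quadratic form by a relative amount of at most $\ell/h=O(\log^4(n)/n)$. Hence even very accurate cut or spectral approximation does not imply (2), and no constant rescaling of $\beta$ repairs the failure.

This worst-case example does not contradict the good performance observed on real mobility data. The two kinds of guarantee can also be combined, since the proof of (2) remains valid when the probabilities $p(e)$ are increased.

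## 5 CONCLUSION

We have constructed sparsifiers of nearly linear size for SIR epidemics, and of optimal size for percolation. The appropriate sampling probabilities are governed by short detours, and they can differ greatly from those given by effective resistance. We have not closed the logarithmic gap between Theorems 1 and 3, or determined whether the change of rate in (2) is necessary. Our errors are additive, so they say little about very rare events, and the constants have not been tuned for practical use.

---

# Supplementary material

Appendix A fixes notation. Appendices B–E prove Theorems 1–4 in order, and Appendix F states the external results that we use.

## A Notation and conventions in proofs

Since $D(x/\beta,R)=D(x,\beta R)/\beta$, and since admissibility and monotonicity are preserved by a change of time scale, we take $\beta=1$ when proving Theorem 1. We abbreviate $D(x)=D(x,R)$ and $\Psi(x)=\psi(D(x),R)$. Decreasing the clocks shortens paths and keeps usable paths usable, so $x'\le x$ implies $D(x')\le D(x)$.

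Let $X$ and $U$ be as in one trial of Algorithm 1. For $e=\{u,v\}$, let $\varphi_e^j(s)$ be the probability that $u$ and $v$ are joined by a path with at most $j$ edges, with all clocks at most $s$, and with all interior vertices in $U$. The edge $e$ counts as such a path. This event is independent of whether $u$ and $v$ belong to $U$. We call the scales *accurate* if every edge satisfies both of the conditions

$$\varphi_e^{ak}(s(e))\ge\tfrac23, \tag{3}$$

$$w(e)s(e)\le\tfrac1n\quad\text{or}\quad\varphi_e^{k}(s(e)/2)\le\tfrac56. \tag{4}$$

Given the scales, let $E_0=\{e:p(e)<1\}$, so that

$$w(e)\tau(e)/p(e)\le1/K\qquad\text{for }e\in E_0. \tag{5}$$

Let $Z_e$ indicate that $e$ is retained. Let $Y_e$ be exponential with rate $w(e)/p(e)$, and take all of the variables $Z_e,Y_e,R_v$ to be independent. The clocks on $\hat G$ are $\hat X_e=Y_e$ if $Z_e=1$, and $\hat X_e=\infty$ otherwise.

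The *truncation* $x^\circ$ is obtained from $x$ by replacing $x_e$ with $\infty$ whenever $e\in E_0$ and $x_e>\tau(e)$. Given $R$, we say that $x$ is *good* if, for every ordered pair $(u,v)$ with $e=\{u,v\}\in E_0$,

$$R_u\le\tau(e)\quad\text{or}\quad D_{uv}(x)\le\tau(e). \tag{6}$$

Finally, put $\eta=n^22^{-k}\le\varepsilon\delta/16$ and $\beta'=1-1/(2K)$. Note that $K\ge3$, $k\ge2\log_2n+4$, and $\beta'\ge\max\{\frac12,1-\varepsilon^2\}$.

## B Proof of Theorem 1

By Lemma B.1, the scales are accurate except with probability $2^{-k}$. Lemma B.2 then bounds the expected number of edges by

$$2akK\cdot49kn+m2^{-k}\le99ak^2Kn .$$

Now condition on accurate scales, and define

$$g=\mathbf E\big(\Psi(\hat X)\mid Z\big)=F(\hat G,1),\qquad g^\circ=\mathbf E\big(\Psi(\hat X^\circ)\mid Z\big).$$

Lemma B.4 and Markov's inequality give $\mathbf P(|g-g^\circ|>\varepsilon/4)\le4\eta/\varepsilon\le\delta/4$. Lemma B.5 gives $\mathbf P(|g^\circ-\mathbf Eg^\circ|>\varepsilon/2)\le2\exp(-K\varepsilon^2/2)\le\delta/2$. Outside these two events, $|g-\mathbf Eg|\le3\varepsilon/4+\eta$. The bounds on $\mathbf Eg$ in Lemma B.4 then yield

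$$F(G,\beta')-\varepsilon\le g\le F(G,1)+\varepsilon .$$

This implies (2), because $F(G,\cdot)$ is nondecreasing. The total failure probability is at most $2^{-k}+3\delta/4\le\delta$. ∎

### B.1 The scales

**Lemma B.1.** *The scales are accurate with probability at least $1-2^{-k}$.*

*Proof.* Given $e\subset U$, a trial succeeds if the true distance is at most $k$, and fails if it exceeds $ak$. The number of successes of $e$ at scale $s$ is therefore binomial with parameters $B$ and $\rho^2\tilde\varphi_e(s)$, where

$$\varphi_e^k(s)\le\tilde\varphi_e(s)\le\varphi_e^{ak}(s).$$

We have $\rho^2B=600k$. By Lemma F.3(i), the count differs from its mean by at least $\rho^2B/12$ with probability at most $2\exp(-\rho^2B/296)\le2\exp(-2k)$. Since $|\mathcal S_e|\le\log_2n+4\le k$, the probability that this happens for some $e$ and $s\in\mathcal S_e$ is at most $n^2k\exp(-2k)\le2^{-k}$.

Suppose it happens for none. A scale that reaches the threshold $\frac34\rho^2B$ then has $\tilde\varphi_e\ge2/3$, and one that does not has $\tilde\varphi_e\le5/6$. The largest $s\in\mathcal S_e$ has $w(e)s\ge2$, so $\varphi_e^k(s)\ge1-\exp(-2)>5/6$. Thus the threshold is reached, which proves (3). If $s(e)=\min\mathcal S_e$, then $w(e)s(e)\le1/n$. Otherwise $s(e)/2$ belongs to $\mathcal S_e$ and misses the threshold. This proves (4). ∎

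**Lemma B.2.** *Any fixed scales satisfying (4) obey $\sum_ew(e)s(e)\le49kn$.*

*Proof.* Draw fresh $X$ and $U$. Consider the paths that join the endpoints of $e$, avoid $e$, have at most $k$ edges, and have their interior in $U$. Let $b_e$ be the minimum over these paths of the largest clock on the path, with $b_e=\infty$ if there are none. The variables $X_e$, $b_e$, and $1\{e\subset U\}$ are independent.

Let $H$ be the graph on $U$ formed by the edges with $X_e<b_e$. It has no cycle of length at most $k+1$, since the edge with the largest clock on such a cycle would have $b_e\le X_e$.

It follows that $H$ has at most $2|U|$ edges. Otherwise, repeatedly deleting vertices of degree at most 2 would leave a nonempty subgraph of minimum degree at least 3. With $j=\lceil\log_2n\rceil$, that subgraph has at least $3\cdot2^{j-1}>n$ non-backtracking walks of length $j$ from any vertex. Two of them end at the same vertex, so their union contains a cycle of length at most $2j\le k$, a contradiction.

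Taking expectations gives $\rho^2\sum_e\mathbf P(X_e<b_e)\le2\rho n$, that is,

$$\sum_e\mathbf P(X_e<b_e)\le4kn. \tag{7}$$

Now let $t=s(e)/2$ and suppose that $\varphi_e^k(t)\le5/6$. Since $1-\varphi_e^k(t)=\exp(-w(e)t)\,\mathbf P(b_e>t)$,

$$\mathbf P(X_e<b_e)\ge\mathbf P(X_e\le t)\,\mathbf P(b_e>t)=\big(\exp(w(e)t)-1\big)\big(1-\varphi_e^k(t)\big)\ge\frac{w(e)s(e)}{12}.$$

By (7), these edges contribute at most $48kn$ to the sum. By (4), the others contribute at most $m/n\le n$. ∎

### B.2 Truncation at the horizons

**Lemma B.3.** *For fixed accurate scales, $2X$ is good with probability at least $1-\eta$.*

*Proof.* It suffices to show that (6) fails with probability at most $2^{-k}$ for a given ordered pair $(u,v)$. Write $e=\{u,v\}$ and $s=s(e)$. If $\mathbf P(R_u>2s)<1/2$, then (1) gives

$$\mathbf P(R_u>\tau(e))\le\mathbf P(R_u>2ks)\le2^{-k}.$$

Suppose instead that $\mathbf P(R_u>2s)\ge1/2$. Independently for each $z\notin\{u,v\}$ with $R_z>2s$, place $z$ in at most one of the sets $U_1,\dots,U_k$, choosing each with probability $\rho/\mathbf P(R_z>2s)\le1/k$. Unconditionally, the vertices are placed independently, and each $z\notin\{u,v\}$ lands in $U_i$ with probability $\rho$.

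Let $A_i$ be the event that $u$ and $v$ are joined by a path that avoids $e$, has at most $ak$ edges, has all of its $X$-clocks at most $s$, and has its interior in $U_i$. By (5), $w(e)s\le1/(2akK)\le1/6$. Hence (3) gives

$$\mathbf P(A_i)\ge\tfrac23-\mathbf P(X_e\le s)\ge\tfrac12 .$$

Given the sets $U_1,\dots,U_k$, the events $A_i$ depend on disjoint sets of clocks and are independent. The conditional probability of $A_i^c$ is a nonincreasing function of $U_i$ alone. Lemma F.2 therefore gives $\mathbf P(\bigcap_iA_i^c)\le2^{-k}$.

Finally, suppose that some $A_i$ occurs and $R_u>\tau(e)$. Under the clocks $2X$, every step of the corresponding path takes time at most $2s$ and leaves a vertex whose period exceeds $2s$. The path is therefore usable, and its length is at most $2aks=\tau(e)$. So (6) holds. ∎

**Lemma B.4.** *For fixed accurate scales,*

$$\mathbf E|g-g^\circ|\le\eta\qquad\text{and}\qquad F(G,\beta')-\eta\le\mathbf Eg\le F(G,1).$$

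*Proof.* We use two deterministic facts.

(a) If $x$ is good and $x'\le x$, then $x'$ is good.

(b) If $x$ is good, then $D(x^\circ)=D(x)$, and consequently $x^\circ$ is good.

Fact (a) follows from the monotonicity of $D$. For (b), take a shortest usable path of finite length, and suppose that it has a step $u\to v$ along $e\in E_0$ with $x_e>\tau(e)$. Then $R_u\ge x_e>\tau(e)$, so (6) gives $D_{uv}(x)\le\tau(e)<x_e$. Substituting this detour and erasing loops produces a shorter usable path, a contradiction. Hence truncation does not affect shortest paths.

Next we compare the unconditional laws of the clocks. Fix $e\in E_0$, and write $p=p(e)$ and $y=w(e)t$. Then $\mathbf P(\hat X_e\le t)=p(1-\exp(-y/p))$, which by concavity is at most $1-\exp(-y)=\mathbf P(X_e\le t)$. If $t\le\tau(e)$, then $y/p\le1/K$ by (5), and so

$$\mathbf P(\hat X_e\le t)\ge y-\frac{y^2}{2p}\ge\beta'y\ge\mathbf P(X_e/\beta'\le t).$$

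For $e\notin E_0$, the clocks $\hat X_e$ and $X_e$ have the same law. Coupling the quantiles on each edge, independently across edges and independently of $R$, we obtain

$$X\ \le\ \hat X\ \le\ (X/\beta')^\circ .$$

The first inequality gives $\mathbf Eg=\mathbf E\Psi(\hat X)\le F(G,1)$.

If $2X$ is good, then (a) and (b) show in turn that $X/\beta'$, $(X/\beta')^\circ$, and $\hat X$ are good, and that

$$D(\hat X^\circ)=D(\hat X)\le D\big((X/\beta')^\circ\big)=D(X/\beta').$$

By Lemma B.3, this holds with probability at least $1-\eta$. Thus $\mathbf Eg\ge F(G,\beta')-\eta$, and $\mathbf E|g-g^\circ|\le\mathbf E|\Psi(\hat X)-\Psi(\hat X^\circ)|\le\eta$. ∎

### B.3 Bootstrap consistency

**Lemma B.5.** *For fixed scales, any outcome, and any $t>0$,*

$$\mathbf P(|g^\circ-\mathbf Eg^\circ|\ge t)\le2\exp(-2Kt^2).$$

*Proof.* Write $\Psi(\hat X^\circ)=f(Z,Y,R)$. For fixed $Y$ and $R$, this depends on $Z$ only through the coordinates in

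$$A(Y)=\{e\in E_0:Y_e\le\tau(e)\}.$$

Let $\xi_e$ be i.i.d. uniform on $[0,1)$, independent of $(Z,R)$. For $j=1,\dots,K$, let $Y_e^j$ be the quantile of the law of $Y_e$ at level $\xi_e+j/K$ modulo 1. Each vector $Y^j$ has the law of $Y$, so

$$g^\circ=\mathbf E\Big(\frac1K\sum_{j=1}^Kf_j\,\Big|\,Z\Big),\qquad f_j=f(Z,Y^j,R).$$

By (5), $\mathbf P(Y_e\le\tau(e))<1/K$ for $e\in E_0$. The sets $A(Y^1),\dots,A(Y^K)$ are therefore disjoint, and $f_1,\dots,f_K$ are conditionally independent given $(\xi,R)$.

Put $\bar f_j=f_j-\mathbf E(f_j\mid\xi,R)$, so that $g^\circ-\mathbf Eg^\circ=\mathbf E(K^{-1}\sum_j\bar f_j\mid Z)$. Jensen's inequality and Lemma F.3(ii) give, for every real $\lambda$,

$$\mathbf E\exp\big(\lambda(g^\circ-\mathbf Eg^\circ)\big)\le\mathbf E\prod_{j=1}^K\mathbf E\big(\exp(\lambda\bar f_j/K)\mid\xi,R\big)\le\exp\Big(\frac{\lambda^2}{8K}\Big).$$

Markov's inequality with $\lambda=\pm4Kt$ finishes the proof. ∎

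### B.4 Proof of Corollary 1

For each pair $(u,v)$ and each integer $1\le i\le1/\varepsilon$, let $t_i,t_i'\in[0,\infty]$ be the $i\varepsilon$-quantiles of $D_{uv}$ on $G$ at the rates $(1-\varepsilon^2)\beta$ and $\beta$, respectively. The indicators of $\{D_{uv}\le t_i\}$ and $\{D_{uv}<t_i'\}$ form at most $2n^2/\varepsilon$ monotone outcomes. Apply Theorem 1 with $a=1$ and $\delta=\varepsilon/(8n^2)$. With probability at least $1/4$, all of these outcomes satisfy (2), and the number of edges is at most twice its mean.

On this event, $\mathbf P_{\hat G,\beta}(D_{uv}\le t)$ is at least $(i-1)\varepsilon$ whenever $t\ge t_i$, and at most $(i+1)\varepsilon$ whenever $t<t_i'$. Taking the largest $i$ of the first kind and the smallest $i$ of the second gives the two bounds. When no such $i$ exists, the corresponding bound is trivial. ∎

## C Proof of Theorem 2

Put $M=N-n$, so that $M\ge2n$ and $M\ge2N/3$. The loop terminates almost surely, as noted in Section 2.3. The last step of the algorithm does not change the law of $\Pi$, and it leaves at most $M+n-1$ edges. We may assume that $|J|>M$ initially, since otherwise $F(\hat r)=F(r)$. The loop then ends with $|J|=M$.

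Let $r^{(t)}$ and $J_t$ denote the state after $t$ iterations, held constant after termination. The function $F$ is affine in each coordinate, and each iteration changes at most one coordinate, symmetrically. Hence $F(r^{(t)})$ is a bounded martingale, and $\mathbf EF(\hat r)=F(r)$.

For $|\lambda|\le M/(8n)$, Lemma C.2 and Fatou's lemma give

$$\mathbf E\exp\big(\lambda(F(\hat r)-F(r))\big)\le\exp(12\lambda^2n/M).$$

Taking $\lambda=\pm\varepsilon M/(24n)$ bounds each tail by $\exp(-\varepsilon^2M/(48n))\le\exp(-\varepsilon^2N/(72n))$. ∎

**Lemma C.1.** *For any $r\in[0,1]^E$, let $\pi_e$ be the probability that $e$ is in the greedy forest, and put $y_e=\min\{r_e,1-r_e\}\,\partial_eF(r)$. Then $\sum_e\pi_e\le n$, and there are numbers $c_e\ge0$ such that*

$$|y_e|\le\pi_e,\qquad y_e^2\le2\pi_ec_e,\qquad\sum_ec_e\le\tfrac14 .$$

*Proof.* The first claim holds because a forest has fewer than $n$ edges. Let $\omega_e$ indicate that $e$ is open, and let $I_e$ indicate that its endpoints are not joined by earlier open edges. With $u_e=\mathbf EI_e$, we have $\pi_e=r_eu_e$.

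Let $\nabla_e\psi$ be the change in $\psi(\Pi)$ when $\omega_e$ is switched from 0 to 1. Then $\partial_eF=\mathbf E\nabla_e\psi$, and $\nabla_e\psi=0$ whenever $I_e=0$. Thus $|\partial_eF|\le u_e$, which gives $|y_e|\le\pi_e$.

The variables $\zeta_e=I_e(\omega_e-r_e)$ are martingale differences in the edge ordering, so they are centered and orthogonal. Moreover,

$$\mathbf E\zeta_e^2=u_er_e(1-r_e),\qquad\mathbf E\big(\psi(\Pi)\zeta_e\big)=r_e(1-r_e)\,\partial_eF .$$

Define $c_e=r_e(1-r_e)(\partial_eF)^2/u_e$, with $c_e=0$ if $u_e=0$. Bessel's inequality gives $\sum_ec_e\le\operatorname{var}\psi(\Pi)\le1/4$. Finally, $\min\{r_e,1-r_e\}^2\le2r_e^2(1-r_e)$, so $y_e^2\le2\pi_ec_e$. ∎

**Lemma C.2.** *If $|\lambda|\le M/(8n)$, then $\Phi_t=\exp\big(\lambda F(r^{(t)})-12\lambda^2n/|J_t|\big)$ is a supermartingale.*

*Proof.* Condition on the past, with $j=|J_t|>M$, and apply Lemma C.1 to $r^{(t)}$. The number of inner samples satisfies $j/(4n)\le B\le j/(2n)$, so $|\lambda|\le B/2$. Put $b=12\lambda^2n/j^2$, which is at most 1.

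Let $\Delta$ be the change in $F$ during the next iteration. An edge $e\in J_t$ is updated with probability $(1-\pi_e)^B/j$, in which case $\Delta=\pm y_e$. Using $\cosh x-1\le\frac12x^2\exp|x|$, and $x\exp(-Bx/2)\le3/(4B)$ for $x\ge0$, we obtain

$$\begin{aligned}\mathbf E\exp(\lambda\Delta)-1&=\frac1j\sum_{e\in J_t}(1-\pi_e)^B\big(\cosh(\lambda y_e)-1\big)\\&\le\frac{\lambda^2}j\sum_{e\in J_t}c_e\pi_e\exp(-B\pi_e/2)\ \le\ \frac{3\lambda^2}{16jB}\ \le\ \frac b{16}.\end{aligned}$$

Let $A$ be the event that $|J_{t+1}|=j-1$. Whenever an edge is updated, at least one of the two signs sends its probability to 0 or 1. Hence

$$\mathbf E\big(\exp(\lambda\Delta)1_A\big)\ge\frac1{2j}\sum_{e\in J_t}(1-\pi_e)^B\exp(-|\lambda|\pi_e)\ge\frac1{2j}\sum_{e\in J_t}\Big(1-\frac{3B}2\pi_e\Big)\ge\frac18 .$$

On $A$, the term $12\lambda^2n/|J_t|$ increases by at least $b$, and off $A$ it is unchanged. Since $\exp(-b)\le1-b/2$,

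$$\mathbf E(\Phi_{t+1}/\Phi_t)\le\mathbf E\exp(\lambda\Delta)-\frac b2\,\mathbf E\big(\exp(\lambda\Delta)1_A\big)\le1+\frac b{16}-\frac b{16}=1 .\qquad\blacksquare$$

## D Proof of Theorem 3

Choose a vertex $u$ whose expected degree in the sparsifier is at most $2N/n$. Its degree is at most $d=4N/n$ with probability at least $1/2$. Let $C$ be the open component of $u$. For $T\subset V\setminus\{u\}$, define the increasing event

$$A_T=\{|C|\ge3\}\cup\{C\cap T\ne\emptyset\}.$$

Let $\Delta(T)$ be its probability on the sparsifier minus its probability on $G$.

**Reduction of the two cases to one.** With unit periods, the set eventually infected from $u$ is its component in percolation with $r_e=1-\exp(-\beta w(e))$. The indicator of $A_T$ is then a monotone outcome. On $G$,

$$\mathbf P(A_T^c)=\exp(-\beta(n-1))+(n-1-|T|)\big(1-\exp(-\beta)\big)\exp(-2\beta(n-2)).$$

For $\beta\le1/n$, the derivative in $\beta$ is at most $4n$ in absolute value. The change of rate in (2) therefore alters this probability by at most $4\varepsilon^2\le\varepsilon$. In both cases of the theorem, with $\varepsilon'=2\varepsilon\le1/128$, we conclude that

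$$\mathbf P(|\Delta(T)|>\varepsilon')\le\delta\qquad\text{for every }T. \tag{8}$$

**A vertex of low degree has many inaccurate targets.** Put $\ell=\lfloor\log(1/\delta)/5\rfloor\ge1$, and suppose for a contradiction that

$$d\le n/32\qquad\text{and}\qquad\lceil d/\ell\rceil<(64\varepsilon')^{-2}. \tag{9}$$

Call $T$ *inaccurate* if $|\Delta(T)|>\varepsilon'$. Fix a realization of the sparsifier in which the set $\Gamma$ of neighbors of $u$ has at most $d$ elements, and in which neither $\emptyset$ nor $V\setminus\{u\}$ is inaccurate.

On $G$, each event $\{C=\{u,v\}\}$ has the same probability $\alpha=(1-\exp(-1/n))\exp(-2(n-2)/n)$. For $n\ge20$, we have $\alpha\le1/n$ and $(n-1)\alpha\ge1/8$. Write its probability on the sparsifier as $\alpha+x_v$, which vanishes for $v\notin\Gamma$. Then

$$\Delta(T)=\Delta(\emptyset)+\sum_{v\in T}x_v .$$

In particular, $|\sum_vx_v|\le2\varepsilon'$, and therefore

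$$\sum_{v\in\Gamma}|x_v|\ge(n-1)\alpha-2\varepsilon'-d\alpha\ge\tfrac1{16}.$$

Let $T$ be uniformly random, with $\sigma_v=1$ for $v\in T$ and $\sigma_v=-1$ otherwise. Split $\Gamma$ into $\ell$ possibly empty blocks of size at most $\lceil d/\ell\rceil$. Apply Lemma F.3(iii) to each block, and then the Cauchy–Schwarz inequality. With probability at least $(3/32)^\ell$, this gives

$$\sum_{v\in\Gamma}\sigma_vx_v\ge\frac{\sum_{v\in\Gamma}|x_v|}{2\sqrt{\lceil d/\ell\rceil}}>2\varepsilon'.$$

By symmetry, the sum is below $-2\varepsilon'$ with the same probability. Given the signs outside $\Gamma$, the error $\Delta(T)$ equals a constant plus half of this sum. Hence the fraction $Q$ of inaccurate sets is at least $(3/32)^\ell$.

**Averaging over the sparsifier.** We have shown that every realization satisfies

$$1\{\deg u\le d\}\le1\{\emptyset\text{ is inaccurate}\}+1\{V\setminus\{u\}\text{ is inaccurate}\}+(32/3)^\ell Q .$$

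Take expectations, using (8) and $(32/3)^\ell\le\delta^{-1/2}$. This gives $1/2\le2\delta+\sqrt\delta$, which is false for $\delta\le1/256$. So (9) fails, and either $d>n/32$ or $d\ge\frac34\ell(64\varepsilon')^{-2}$. Since $N=nd/4$ and $\ell\ge\log(1/\delta)/10$, the theorem follows. ∎

## E Proof of Theorem 4

A step along an edge of weight $x$ is usable with probability $\theta(x)=\beta x/(1+\beta x)$. The steps of a path involve distinct clocks and distinct periods, so they are usable independently. In $G_n$, every clique vertex is within two steps of $y$, which gives $F(G_n,\beta)\ge\theta(1)^2/2$.

The parallel paths give $R_{\rm eff}(\{y,z\})\le\ell/h$, and $\sum_ew(e)R_{\rm eff}(e)=n-1$ by Foster's identity. Effective-resistance sampling therefore has $q(\{y,z\})=O(\ell^2/n^2)$. Edge-weight sampling has $q(\{y,z\})=1/m=O(1/n^2)$. In both cases, this edge is drawn with probability $o(1)$.

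The sampled weights $\hat w(e)$ have mean 1 and are proportional to multinomial counts. Since $\theta$ is increasing and concave, Lemma F.2 and Jensen's inequality show that any fixed path with $j$ edges is usable with unconditional probability

$$\mathbf E\prod_e\theta(\hat w(e))\le\prod_e\mathbf E\,\theta(\hat w(e))\le\theta(1)^j .$$

If $\{y,z\}$ is not drawn and none of the $h$ long paths is usable, then the infection is confined to $y$ and to usable initial segments of those paths. Because $\sum_{j\ge1}\theta(1)^j=\beta$,

$$\mathbf EF(\hat G_n,\beta)\le o(1)+h\,\theta(1)^\ell+\frac{1+h\beta}{n}.$$

The right side tends to 0, since $\ell\ge\log^2n$ and $h\le n/(2\ell)$. ∎

## F Background results

**Lemma F.1** (Thorup and Zwick, 2005). *For any integer $j\ge1$, a connected undirected graph with $n$ vertices and $m$ edges can be preprocessed in expected time $O(jmn^{1/j})$ so that every distance query is answered in time $O(j)$ with stretch $2j-1$.*

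We apply this to each component of a trial graph, with $j=\lceil\log_2n\rceil$.

**Lemma F.2** (Negative association; Dubhashi and Ranjan, 1998). *Suppose that finitely many items are placed independently, each into at most one of the sets $U_1,\dots,U_k$. If $f_1,\dots,f_k$ are nonnegative set functions that are all nondecreasing or all nonincreasing, then*

$$\mathbf E\prod_if_i(U_i)\le\prod_i\mathbf Ef_i(U_i).$$

**Lemma F.3** (Standard inequalities; see Boucheron et al., 2013).

*(i) (Bernstein) If $S$ is binomial with mean $\mu$, then for $t>0$,*

$$\mathbf P(|S-\mu|\ge t)\le2\exp\Big(-\frac{t^2}{2\mu+2t/3}\Big).$$

*(ii) (Hoeffding) If $S\in[0,1]$, then $\mathbf E\exp(\lambda(S-\mathbf ES))\le\exp(\lambda^2/8)$ for all real $\lambda$.*

*(iii) If $S=\sum_i\sigma_ix_i$ with independent uniform signs $\sigma_i$, then $\mathbf P(S\ge\|x\|_2/2)\ge3/32$.*

Part (iii) follows from the Paley–Zygmund inequality for $S^2$, the bound $\mathbf ES^4\le3\|x\|_2^4$, and symmetry.
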